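# White Noise Limits in Discounted Cost Linear Quadratic Control for Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal cost of the discounted linear quadratic Gaussian problem for a descriptor system is the limit of the optimal costs under coloured noise. The weights may be indefinite and singular. We assume stabilizability and the existence of a stabilizing solution of the Lur'e equation. For well-posed systems, we characterize the adapted noises, square integrable with a weaker discount, for which the optimal cost is finite. The answer is governed by an order $k\in\{0,1,\dots,\infty\}$. If $k=0$, the optimal cost is continuous in the noise. Otherwise it tends to $-\infty$ along every continuous adapted approximation of the Wiener process that has finite variation and uniform mean-square error $\varepsilon\to0$. For finite $k\ge 1$, the slowest possible divergence has order $\varepsilon^{1-2k}$, and we compute the constant. Without assuming well-posedness, we give a frequency condition that is equivalent to the existence of a common finite limit along all smooth approximations. Well-posedness is neither necessary nor sufficient for this.

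## 1. Introduction

Let the descriptor system
$$
\mathrm dEx(t)=(Ax(t)+Bu(t))\,\mathrm dt+N\,\mathrm dv(t) \tag{1}
$$
with initial value $Ex_0$ be given, where $sE-A\in\mathbb R[s]^{n\times n}$ is regular, $B\in\mathbb R^{n\times m}$ and $N\in\mathbb R^{n\times n_w}$. The driving process $v$ need not be Gaussian or a semimartingale.

We work on a probability space with a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. The letter $w$ denotes a standard $n_w$-dimensional Wiener process for this filtration. For $\gamma<0$, let $\mathcal H_\gamma$ be the Hilbert space of progressively measurable processes, of the dimension required by the context, with
$$
\|\varphi\|_\gamma^2:=\mathbb E\int_0^\infty \mathrm e^{2\gamma t}|\varphi(t)|^2\,\mathrm dt<\infty .
$$
We fix $\beta<0$ and write $\mathcal H$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ when $\gamma=\beta$. A *noise* is an $\mathbb R^{n_w}$-valued process that belongs to $\mathcal H_\gamma$ for some $\gamma\in(\beta,0)$. A *solution* of (1) is a pair $z=(x,u)\in\mathcal H$ with
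$$
Ex(t)=Ex_0+\int_0^t(Ax(\tau)+Bu(\tau))\,\mathrm d\tau+Nv(t)\qquad \mathrm dt\otimes\mathbb P\text{-a.e.}
$$
The discounted cost and its optimal value are
$$
J(z)=\langle z,Mz\rangle,\qquad M=M^{\mathsf T}=\begin{bmatrix}Q&S\\S^{\mathsf T}&R\end{bmatrix},\qquad W_+(Ex_0,v)=\inf_z J(z). \tag{2}
$$

For $v=w$, this problem has been solved by Mena, Pfurtscheller and Voigt (2020), building on the deterministic theory of Reis, Rendel and Voigt (2015) and Reis and Voigt (2019). They need no sign or invertibility condition on $M$. They do need the system to be *well-posed*, meaning that no white noise appears in the state. For feasible problems they obtain
$$
W_+(Ex_0,w)=\mathbb E\big[(Ex_0)^{\mathsf T}PEx_0\big]-\frac1{2\beta}\operatorname{tr}(N^{\mathsf T}PN), \tag{3}
$$
where $P$ comes from a stabilizing solution of the Lur'e equation. White noise is an idealization of noise with a short correlation time. We therefore ask whether (3) approximates the optimal cost for such noise, and whether a limiting cost can exist when the system is not well-posed.

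For other classes of problems, robustness is known. Kushner and Runggaldier (1987) treat wide-band noise, and Pradhan, Selk and Yüksel (2023) treat near-Brownian noise with bounded costs, compact action sets and Lipschitz policies. Linear quadratic problems with non-semimartingale noise have been solved by Duncan and Pasik-Duncan (2013) and Shibl, Srinivasan, Honnappa and Gupta (2025), with $R>0$.

The theory for indefinite and singular weights, in contrast, concerns Itô equations. Sun and Yong (2018) characterize the existence of optimal controls on the infinite horizon, allowing square integrable inhomogeneities. Zhang, Yang and Meng (2026) represent the value of degenerate homogeneous problems under an assumed lower bound. For descriptor systems, Li, Nie and Wu (2024) study well-posedness and control, and Alabert and Ferrante (2006) construct distributional solutions of uncontrolled equations.

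The closest result we know is due to Lorenz and Schied (2013). They consider a scalar trade execution model whose price process is assumed to be a semimartingale. They show that the optimal cost is finite exactly when the drift has a square integrable density. This is the phenomenon that we find at order $k=1$. Nutz and Voss (2026) obtain rates for tracking by absolutely continuous processes and apply them to a regularization of this execution model. The principle that bounded gains force a semimartingale is familiar from Delbaen and Schachermayer (1994).

We prove the following under the assumption of stabilizability and Lur'e solvability stated in Section 2.

- For well-posed systems, Theorems 1 and 2 decide feasibility and give the optimal cost for every noise. For scalar noise and finite order $k$, feasibility is equivalent to the existence of $k$ mean forward derivatives in $\mathcal H$.
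- Theorem 3, the main result, is a dichotomy for well-posed systems. Along the approximations described in the abstract, the optimal costs either always converge to (3) or always tend to $-\infty$. We determine the slowest divergence, including its constant.
- Theorem 4 characterizes the existence of a white noise limit along smooth approximations for arbitrary $N$.

## 2. Formulation of the problem

Let $\mathcal V^{\rm diff}\subseteq\mathbb R^n$ be the space of those $x_0$ for which the deterministic equation $\frac{\mathrm d}{\mathrm dt}Ex=Ax+Bu$ has a trajectory with $Ex(0)=Ex_0$. Let $\mathcal V^{\rm sys}\subseteq\mathbb R^{n+m}$ be the smallest subspace in which all its trajectories evolve. Initial values $x_0$ are always $\mathcal F_0$-measurable, square integrable and $\mathcal V^{\rm diff}$-valued. By Mena et al. (2020, Lemma 2), well-posedness amounts to
$$
\operatorname{im}N\subseteq E\mathcal V^{\rm diff},
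$$
and we use this inclusion as the definition. Put $A_\beta:=A+\beta E$. The following is assumed throughout.

**Assumption (A).** We have $\operatorname{rank}[\lambda E-A_\beta,\ B]=n$ for $\operatorname{Re}\lambda\ge0$. Moreover, there are $P=P^{\mathsf T}$, $K\in\mathbb R^{q\times n}$ and $L\in\mathbb R^{q\times m}$, with $q\ge0$, such that
$$
z^{\mathsf T}Mz+2(Ex)^{\mathsf T}P(A_\beta x+Bu)=|Kx+Lu|^2\qquad\text{for all } z=(x,u)\in\mathcal V^{\rm sys}, \tag{4}
$$
$$
\operatorname{rank}\begin{bmatrix}A_\beta-\lambda E&B\\K&L\end{bmatrix}=n+q\qquad\text{for }\operatorname{Re}\lambda>0. \tag{5}
$$

Thus $(P,K,L)$ is a stabilizing solution of the Lur'e equation. For well-posed systems, (A) is the feasibility criterion of Mena et al. (2020, Theorem 2). They impose a terminal condition where we require $z\in\mathcal H$. Theorem 1 shows that both choices give the value (3).

A noise $v$ is called *feasible* if $W_+(Ex_0,v)$ is finite for all $x_0$. We model coloured noise by the set $\mathcal C_\varepsilon$ of adapted processes $v$ with $v(0)=0$, with continuous paths of locally finite variation, and with
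$$
\sup_{t\ge0}\mathbb E|v(t)-w(t)|^2\le\varepsilon .
$$
At sufficiently small time scales, this set contains causal mollifications of $w$, delayed piecewise linear interpolations and integrated Ornstein–Uhlenbeck approximations.

Finally, for $\omega\in\mathbb R$ and $c\in\mathbb C^{n_w}$ we define
$$
\psi(\omega,c):=\inf\big\{z^*Mz:\ z=(x,u)\in\mathbb C^{n+m},\ (\imath\omega E-A_\beta)x=Bu+Nc\big\}. \tag{6}
$$
This is the least cost of responding to a harmonic disturbance.

## 3. Descriptor systems with general noise

In this section we reduce the system, set up an operator calculus and define the order $k$. We begin with an example of what can go wrong.

**Example 1.** Consider $\mathrm dx=(-x+u)\,\mathrm dt+\mathrm dv$ with running cost $xu$. This is the power supplied to a capacitor in parallel with a noisy resistor. Sandberg, Delvenne, Newton and Mitter (2014) study this circuit and bound the power that can be extracted under white noise.

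Assumption (A) holds with $P=-\frac12$, $K=\sqrt{1-\beta}$ and $L=0$, so (3) equals $-\frac12\mathbb Ex_0^2+\frac1{4\beta}$. Now let $v$ be absolutely continuous with $v(0)=0$ and $\dot v\in\mathcal H$. Integration by parts gives
$$
J=-\tfrac12\mathbb Ex_0^2+(1-\beta)\|x\|^2-\langle x,\dot v\rangle .
$$
The attainable $x$ are dense in $\mathcal H$, so
$$
W_+(x_0,v)=-\tfrac12\mathbb Ex_0^2-\frac{\|\dot v\|^2}{4(1-\beta)} .
$$
For the approximation $\tau\dot v=w-v$ we have $\|\dot v\|^2\sim1/(4|\beta|\tau)$. Hence the optimal cost tends to $-\infty$ as $\tau\to0$.

All rational matrices below are real. We call $Y$ *stable* if it has no pole with $\operatorname{Re}s\ge0$, and *semistable* if it has no pole with $\operatorname{Re}s>0$. Neither term implies properness. We write $Y^\sim(s):=Y(-s)^{\mathsf T}$, and $Y=Y_{\rm p}+Y_{\rm s}$ denotes the splitting into polynomial and strictly proper parts.

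**Lemma 1.** *There are injective matrices $V,Z$ with $\operatorname{im}V=E\mathcal V^{\rm diff}$ and $\operatorname{im}Z=\mathcal V^{\rm sys}$, and matrices $A_1,B_1$ with $A_1+\beta I$ Hurwitz, such that $[E,\ 0]Z=V[I,\ 0]$ and $[A,\ B]Z=V[A_1,\ B_1]$. With*
$$
d(s):=\det(sI-A_1-\beta I),\quad G(s):=(sI-A_1-\beta I)^{-1}B_1,\quad \Xi:=Z\begin{bmatrix}G\\I\end{bmatrix},\quad H:=[K,\ L]\,\Xi,
$$
*the following statements hold.*

*a) If $N=VN_1$ and $Ex_0=V\xi$, then the solutions of (1) are the processes $Z(x_1,u_1)$, where $u_1\in\mathcal H$ is arbitrary and*
$$
x_1(t)=\xi+\int_0^t(A_1x_1+B_1u_1)\,\mathrm d\tau+N_1v(t).
$$

*b) If $d(\lambda)\ne0$, then $\ker[\lambda E-A_\beta,\ -B]=\operatorname{im}\Xi(\lambda)$.*

*c) For every $N$ there is a rational $X$ such that $dX$ is polynomial and $[sE-A_\beta,\ -B]X=(s-\beta)N$.*

*d) $H$ has a semistable right inverse $H^+$.*

*Proof.* By the feedback equivalence form (Reis et al., 2015), there are invertible $T_{\rm l},T_{\rm r}$ and a matrix $\Theta$ with
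$$
T_{\rm l}\big[(sE-A-B\Theta)T_{\rm r},\ B\big]=\begin{bmatrix}sI-A_{11}&0&0&B_1\\0&-I&sE_{23}&B_2\\0&0&sE_{33}-I&0\end{bmatrix},
$$
where $E_{33}$ is nilpotent. By (A) we can choose $A_1=A_{11}+B_1\Theta_1$ with $A_1+\beta I$ Hurwitz. Let $V$ be the first block column of $T_{\rm l}^{-1}$, and define $Z(x_1,u_1)=(x,u)$ by
$$
x=T_{\rm r}\big(x_1,\,-B_2(\Theta_1x_1+u_1),\,0\big),\qquad u=\Theta x+\Theta_1x_1+u_1 .
$$
When the last two block rows are unforced, nilpotency gives $x_3=0$, and the second row then determines $x_2$. This yields the properties of $V$ and $Z$, as well as a) and b). For c), set $u_1=0$ and solve the three block rows, noting that $sE_{33}-I$ has a polynomial inverse.

By b) and (5), $H(\lambda)$ is surjective for $\operatorname{Re}\lambda>0$. The Smith form of the polynomial matrix $dH$ now gives d). ∎

The shifts $(\mathcal S_h\varphi)(t):=\mathrm e^{-\beta h}\varphi(t-h)\mathbf 1_{t\ge h}$ form a strongly continuous semigroup of isometries on $\mathcal H$. We denote its generator by $-\partial$, so that $\partial=\frac{\mathrm d}{\mathrm dt}+\beta$ with zero initial condition. The adjoint semigroup is
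$$
(U_h\varphi)(t)=\mathrm e^{\beta h}\,\mathbb E[\varphi(t+h)\mid\mathcal F_t].
$$
Let $-\Delta$ be its generator, so that $\Delta=\partial^*$, and put $D:=-\Delta-\beta$. Then $D$ is the mean forward derivative of Nelson (1967), in the semigroup form used by Kurtz (1975). By Jensen's inequality,
$$
\|U_h\varphi\|\to0\quad(h\to\infty),\qquad \|U_h\varphi\|_\gamma\le \mathrm e^{(\beta-\gamma)h}\|\varphi\|_\gamma . \tag{7}
$$

For a proper stable $Y(s)=Y(\infty)+\int_0^\infty \mathrm e^{-sh}y(h)\,\mathrm dh$, define
$$
Y(\partial):=Y(\infty)+\int_0^\infty y(h)\mathcal S_h\,\mathrm dh,\qquad Y(\Delta):=Y(\infty)+\int_0^\infty y(h)U_h\,\mathrm dh .
$$
These operators are bounded on $\mathcal H$, depend multiplicatively on $Y$, and satisfy $Y(\partial)^*=Y^{\mathsf T}(\Delta)$. By (7), the calculus for $\Delta$ extends to proper semistable $Y$ on each $\mathcal H_\gamma$ with $\gamma\in(\beta,0)$. For this reason we will not have to exclude zeros of $H$ on the imaginary axis. For improper $Y$ and sufficiently differentiable processes, the polynomial part is applied literally.

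Since $U_h$ is contractive, the quadratic form $\mathcal Q(\varphi):=2\langle\Delta\varphi,\varphi\rangle$ is nonnegative on $\operatorname{dom}D=\operatorname{dom}\Delta$. For $\mu>0$ put
$$
\mathcal R_\mu:=(\mu+\Delta)^{-1},\qquad \mathcal K_\mu:=\Delta\mathcal R_\mu=I-\mu\mathcal R_\mu .
$$
The identity $\|(\mu+\Delta)\varphi\|^2=\mu^2\|\varphi\|^2+\mu\mathcal Q(\varphi)+\|\Delta\varphi\|^2$ shows that $\mu\mathcal R_\mu$ and $\mathcal K_\mu$ are contractions.

**Lemma 2.** *a) Let $\varphi,\chi\in\mathcal H$. Then $\varphi\in\operatorname{dom}D$ and $D\varphi=\chi$ if and only if $\varphi-\int_0^\cdot\chi\,\mathrm d\tau$ agrees almost everywhere with a càdlàg martingale with finite second moments.*

*b) $H^{\mathsf T}(\Delta)$ is injective. Equivalently, $H(\partial)$ has dense range.*

*Proof.* Statement a) is standard (cf. Kurtz, 1975). The martingale property gives
$$
\mathbb E[\varphi(t+h)\mid\mathcal F_t]-\varphi(t)=\int_0^h\mathbb E[\chi(t+\tau)\mid\mathcal F_t]\,\mathrm d\tau,
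$$
and hence $D\varphi=\chi$. Conversely, let $D\varphi=\chi$, $\lambda>|\beta|$ and $\vartheta:=\lambda\varphi-\chi$. The resolvent formula gives
$$
\varphi(t)=\mathrm e^{\lambda t}\Big(\mathfrak m(t)-\int_0^t\mathrm e^{-\lambda\tau}\vartheta\,\mathrm d\tau\Big),\qquad \mathfrak m(t):=\mathbb E\Big[\int_0^\infty \mathrm e^{-\lambda\tau}\vartheta\,\mathrm d\tau\,\Big|\,\mathcal F_t\Big].
$$
Thus $\mathrm d\varphi=\chi\,\mathrm dt+\mathrm e^{\lambda t}\mathrm d\mathfrak m$.

For b), choose a nonzero scalar polynomial $p$ with only imaginary zeros, and an integer $r$, such that $p/(1+s)^r$ and $pH^+/(1+s)^r$ are proper and stable. Since $HH^+=I$, the equation $H^{\mathsf T}(\Delta)\eta=0$ implies $p(\Delta)\mathcal R_1^r\eta=0$. By (7), the complexification of $\Delta$ has no imaginary eigenvalue. Hence $\eta=0$. ∎

**Definition 1 (order).** Let the system be well-posed, and define the proper stable matrix
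$$
\Gamma(s):=(s+\beta)N^{\mathsf T}PVG(s).
$$
If $\ker H\not\subseteq\ker\Gamma$ over $\mathbb R(s)$, the *order* of the problem is $k:=\infty$. Otherwise, the semistable matrix $F:=\Gamma H^+$ is the unique solution of $\Gamma=FH$. The order is then the least integer $k\ge0$ with $F(s)=O(s^k)$ at infinity, and we put $F_k:=\lim_{s\to\infty}s^{-k}F(s)$.

Remark 2 below shows how to read off $k$ from (6) without solving the Lur'e equation.

## 4. The optimal control problem

### 4.1. Feasibility for a given noise

In this subsection the filtration need not carry a Wiener process. For a well-posed system, let $z^0$ be the solution from Lemma 1 a) with $u_1=0$, and let $y^0:=[K,\ L]z^0$. Both are continuous affine functions of $v\in\mathcal H$.

**Theorem 1.** *Let (A) hold, let the system be well-posed, and let $v$ be a noise. The following statements are equivalent:*

*a) $W_+(Ex_0,v)>-\infty$ for some $x_0$.*

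*b) $v$ is feasible.*

*c) There is $\eta\in\mathcal H$ with*
$$
H^{\mathsf T}(\Delta)\eta=\Gamma^{\mathsf T}(\Delta)v. \tag{8}
$$

*In this case $\eta$ is unique, and*
$$
W_+(Ex_0,v)=J(z^0)-\|\eta-y^0\|^2. \tag{9}
$$
*If $v$ is a martingale with $v(0)=0$, then c) holds with $\eta=0$, and*
$$
W_+(Ex_0,v)=\mathbb E[(Ex_0)^{\mathsf T}PEx_0]-2\beta\langle Nv,PNv\rangle .
$$
*For $v=w$ this is (3).*

*Proof.* Let $z=(x,u)$ be a solution, $y:=Kx+Lu$ and $p:=Ex-Nv$. Then $p$ is absolutely continuous, $p(0)=Ex_0$ and $\dot p=Ax+Bu\in\mathcal H$. Since $z$ takes values in $\mathcal V^{\rm sys}$, equation (4) gives
$$
z^{\mathsf T}Mz=|y|^2-2(p+Nv)^{\mathsf T}P(\dot p+\beta p+\beta Nv).
$$
Integrating, we obtain
$$
J(z)=\mathbb E[(Ex_0)^{\mathsf T}PEx_0]+\|y\|^2-2\langle Nv,P(\dot p+2\beta p)\rangle-2\beta\langle Nv,PNv\rangle. \tag{10}
$$
Here and below, boundary terms at infinity vanish along a sequence of times, because the processes lie in $\mathcal H$.

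The input $u_1$ contributes $H(\partial)u_1$ to $y$ and $VG(\partial)u_1$ to $p$. Therefore
$$
J(z)=J(z^0)+\|H(\partial)u_1\|^2+2\langle y^0,H(\partial)u_1\rangle-2\langle v,\Gamma(\partial)u_1\rangle .
$$
Suppose that this is bounded below. Minimizing over real multiples of $u_1$ gives $|\langle v,\Gamma(\partial)u_1\rangle|\le C\|H(\partial)u_1\|$, with $C$ independent of $u_1$. The Riesz representation theorem yields c).

Conversely, if c) holds, then
$$
J(z)=J(z^0)+\|H(\partial)u_1+y^0-\eta\|^2-\|\eta-y^0\|^2 .
$$
Lemma 2 b) now gives b), formula (9) and uniqueness. Clearly b) implies a).

For a martingale, $(\Delta+\beta)v=-Dv=0$, so $\eta=0$. If also $v(0)=0$, integration by parts shows that the third term of (10) vanishes. Now (9) gives the stated value. ∎

To make (8) explicit, let $f=\sum_{j=0}^\ell f_js^j$ be a polynomial matrix with $n_w$ rows. For $\varphi,\zeta\in\mathcal H$, we say that $f^{\mathsf T}(\Delta)\varphi$ *exists and equals* $\zeta$ if
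$$
\mathcal R_\mu^\ell\zeta=\sum_{j=0}^\ell f_j^{\mathsf T}\mathcal K_\mu^j\mathcal R_\mu^{\ell-j}\varphi . \tag{11}
$$
By multiplicativity, this condition does not depend on $\mu>0$. It has the usual meaning for $\varphi\in\operatorname{dom}D^\ell$, and it also allows cancellations between rough components of $\varphi$.

**Theorem 2.** *Let (A) hold, and let the system be well-posed with order $k$.*

*a) If $k<\infty$, a noise $v$ is feasible if and only if $F_{\rm p}^{\mathsf T}(\Delta)v$ exists. Then $\eta=F_{\rm p}^{\mathsf T}(\Delta)v+F_{\rm s}^{\mathsf T}(\Delta)v$.*

*b) If $k=0$, every noise is feasible, and $W_+(Ex_0,\cdot)$ is Lipschitz on bounded subsets of $\mathcal H_\gamma$ for each $\gamma\in(\beta,0)$.*

*c) If $1\le k<\infty$ and $\operatorname{rank}F_k=n_w$, a noise is feasible if and only if it lies in $\operatorname{dom}D^k$. The rank condition is automatic for $n_w=1$.*

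*d) If $1\le k\le\infty$, there is $c\ne0$ such that $c^{\mathsf T}v\in\operatorname{dom}D$ for every feasible $v$. In particular, $c^{\mathsf T}v$ agrees almost everywhere with a semimartingale.*

*Proof.* Let $k<\infty$. Apply $\mathcal R_1^k$ to (8) and use $\Gamma^{\mathsf T}=H^{\mathsf T}F^{\mathsf T}$. Since $\mathcal R_1$ and $H^{\mathsf T}(\Delta)$ are injective, (8) is equivalent to
$$
\mathcal R_1^k\eta=\big[(1+s)^{-k}F^{\mathsf T}\big](\Delta)v .
$$
This proves a), and b) follows from a) and (9).

For $1\le k<\infty$, insert $\mathcal K_1=I-\mathcal R_1$ into (11). A feasible $v$ then satisfies
$$
F_k^{\mathsf T}v=\mathcal R_1^k\zeta+\sum_{j=1}^kC_j\mathcal R_1^jv
$$
with constant matrices $C_j$. Hence $F_k^{\mathsf T}v\in\operatorname{dom}D$, which gives d) for finite $k$. If $F_k^{\mathsf T}$ is injective, the same identity shows that $v\in\operatorname{dom}D^j$ implies $v\in\operatorname{dom}D^{j+1}$ for $j<k$. Together with a), this proves c).

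Now let $k=\infty$. Choose a proper stable column $a$ with $Ha=0$ and $\Gamma a\ne0$. Write $\Gamma a=f/d_a$ with a polynomial column $f$ and a scalar Hurwitz polynomial $d_a$. Since $f(-\beta)=0$, the degree $\ell$ of $f$ is at least one.

Applying $a^{\mathsf T}(\Delta)$ to (8) gives $(\Gamma a)^{\mathsf T}(\Delta)v=0$. We next apply $[d_a/(1+s)^{\deg d_a}](\Delta)$ and cancel powers of $\mathcal R_1$, to obtain
$$
f^{\mathsf T}(\Delta)v=0\qquad\text{for every feasible }v. \tag{12}
$$
As before, this implies $f_\ell^{\mathsf T}v\in\operatorname{dom}D$. ∎

**Remark 1.** Let $k\ge1$.

a) Fractional Brownian motion with independent components and any Hurst index other than $\frac12$ gives $W_+=-\infty$. Indeed, no nonzero linear combination of its components is a semimartingale (Rogers, 1997).

b) The Wiener process itself gives $W_+=-\infty$ if the controller has any preview $h>0$, that is, for the filtration $(\mathcal F_{t+h})$. Otherwise, Lemma 2 a) would give $c^{\mathsf T}w(\tau)=\mathbb E[\int_0^\tau\chi\,\mathrm dt\mid\mathcal F_h]$ for $\tau\le h$ and some $\chi\in\mathcal H$. Then $|c|^2\le\mathbb E\int_0^\tau\chi^2\,\mathrm dt$, which fails as $\tau\to0$.

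**Example 2.** Every positive order occurs. Take $\mathrm dx_j=x_{j+1}\mathrm dt$ for $1\le j<k$ and $\mathrm dx_k=u\,\mathrm dt+\mathrm dv$, with running cost $x_1^2-2x_ku-2\beta x_k^2$. Then (A) holds with $x^{\mathsf T}Px=x_k^2$ and $Kx+Lu=x_1$, and $F=(s+\beta)(s-\beta)^{k-1}$.

For a single integrator with running cost $-2xu-2\beta x^2$, we have $q=0$ and $\Gamma=(s+\beta)/(s-\beta)$, so the order is infinite. Here (8) reduces to $Dv=0$, and the feasible noises are exactly the martingales.

### 4.2. The white noise limit for well-posed systems

For integers $\ell\ge1$, put
$$
\kappa_\ell:=(2\ell-1)^{2\ell-1}\Big(\frac1{2\ell}\sin\frac\pi{2\ell}\Big)^{2\ell}.
$$
Part a) of the next lemma is a known sharp inequality; see Kalyabin (2004), who continues work of Gabushin. We include a short proof because we need the extremal function. The idea of transferring half-line inequalities to contraction semigroups is found in Chernoff (1979).

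**Lemma 3.** *a) Every $g$ in the Sobolev space $H^\ell(0,\infty)$ with values in a Hilbert space satisfies*
$$
\kappa_\ell|g(0)|^{4\ell}\le\Big(\int_0^\infty|g|^2\Big)^{2\ell-1}\int_0^\infty|g^{(\ell)}|^2 .
$$
*Equality holds for a real-valued linear combination $g_\ell$ of decaying complex exponentials with $g_\ell(0)=1$.*

*b) Every $\varphi\in\operatorname{dom}\Delta^\ell$ satisfies $\kappa_\ell\mathcal Q(\varphi)^{2\ell}\le\|\varphi\|^{4\ell-2}\|\Delta^\ell\varphi\|^2$.*

*Proof.* The roots of $1+(-1)^\ell s^{2\ell}$ in the left half-plane are $\lambda_j=-\exp(\imath\pi(2j-1-\ell)/(2\ell))$, $j=1,\dots,\ell$. Their sum is $-1/\sin\frac\pi{2\ell}$. Let $\chi$ solve
$$
\prod_j\Big(\frac{\mathrm d}{\mathrm dt}-\lambda_j\Big)\chi=0,\qquad \chi^{(j)}(0)=0\ \ (j<\ell-1),\qquad \chi^{(\ell-1)}(0)=1 .
$$
Then $g_*:=-\chi^{(\ell)}$ satisfies $g_*(0)=1/\sin\frac\pi{2\ell}$ and $g_*^{(\ell)}=(-1)^\ell\chi$. Integrating by parts $\ell$ times gives
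$$
g(0)=\int_0^\infty\big(g_*g+g_*^{(\ell)}g^{(\ell)}\big).
$$
The Cauchy–Schwarz inequality and a rescaling of time now yield
$$
\sin\frac\pi{2\ell}\,|g(0)|^2\le\lambda\int_0^\infty|g|^2+\lambda^{1-2\ell}\int_0^\infty|g^{(\ell)}|^2\qquad(\lambda>0),
$$
with equality for $g=g_*$ and $\lambda=1$. Minimizing over $\lambda$ proves a), with $g_\ell=g_*/g_*(0)$.

For b), let $\iota$ be the canonical map from $\operatorname{dom}\Delta$ to the Hilbert space generated by the seminorm $\mathcal Q^{1/2}$. It is continuous for the graph norm. For $\varphi\in\operatorname{dom}\Delta^{\ell+1}$ put $g(h):=\iota U_h\varphi$. Then $|g(0)|^2=\mathcal Q(\varphi)$, and for $j\le\ell$ we get from (7)
$$
\int_0^\infty|g^{(j)}|^2=-\int_0^\infty\frac{\mathrm d}{\mathrm dh}\|U_h\Delta^j\varphi\|^2\,\mathrm dh=\|\Delta^j\varphi\|^2 .
$$
So a) applies. For general $\varphi$, apply the result to $\mu\mathcal R_\mu\varphi$ and let $\mu\to\infty$. ∎

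The error $v-w$ of a coloured approximation is small, but it has the full quadratic variation of $w$. The next lemma shows that its mean derivatives must therefore be large. It also shows that lower order terms cannot cancel the leading one, even if they involve components with no regularity at all.

**Lemma 4.** *Let $f$ be a polynomial matrix with $n_w$ rows and degree $\ell\ge1$. Let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of its leading coefficient. If $v\in\mathcal C_\varepsilon$ and $\zeta=f^{\mathsf T}(\Delta)(v-w)$ exists, then*
$$
\|\zeta\|^2\ge(1-o(1))\,\frac{\kappa_\ell}{2|\beta|}\Big(\sum_{i=1}^r\sigma_i^{1/\ell}\Big)^{2\ell}\varepsilon^{1-2\ell}\qquad(\varepsilon\to0),
$$
*where the term $o(1)$ depends only on $f$, $\beta$ and $\varepsilon$.*

*Proof.* Put $e:=v-w$, so that $\|e\|^2\le\varepsilon/(2|\beta|)$. After orthogonal changes of coordinates, $f_\ell^{\mathsf T}e=(\sigma_1e_1,\dots,\sigma_re_r,0,\dots,0)$. Let $\varepsilon\le1$, $\mu:=\varepsilon^{-1/2}$ and $\varphi:=\mathcal R_\mu^\ell\zeta$. From (11) and $\mathcal K_\mu^\ell=I-\mu\mathcal R_\mu\sum_{j<\ell}\mathcal K_\mu^j$ we get two representations,
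$$
\varphi=\mathcal K_\mu^\ell f_\ell^{\mathsf T}e+\mathcal R_\mu\rho_1,\qquad \|\rho_1\|\le C\|e\|, \tag{13}
$$
$$
\varphi=f_\ell^{\mathsf T}e+\mathcal R_\mu\rho_2,\qquad \|\rho_2\|\le C\mu\|e\|, \tag{14}
$$
where $C$ depends only on $f$.

Let $i\le r$. By (14), $e_i\in\operatorname{dom}D$, and hence $v_i\in\operatorname{dom}D$ with $Dv_i=De_i$. By Lemma 2 a), $v_i-\int_0^\cdot Dv_i\,\mathrm d\tau$ is a martingale. It is continuous, has locally finite variation and starts at zero, so it vanishes. Thus $\mathrm de_i=De_i\,\mathrm dt-\mathrm dw_i$. Itô's formula for $\mathrm e^{2\beta t}e_i(t)^2$ gives
$$
\mathcal Q(e_i)=-2\langle De_i,e_i\rangle-2\beta\|e_i\|^2=\frac1{2|\beta|}.
$$
Moreover, $\mathcal Q(\mathcal R_\mu\rho_2)\le2\|\rho_2\|^2/\mu=O(\varepsilon^{1/2})$. Since $\mathcal Q^{1/2}$ is a seminorm, (14) yields
$$
\mathcal Q(\varphi_i)=\frac{\sigma_i^2}{2|\beta|}+o(1).
$$
In particular, $\varepsilon_i:=2|\beta|\,\|\varphi_i\|^2/\sigma_i^2$ is positive for small $\varepsilon$. Since $\mathcal K_\mu$ and $\mu\mathcal R_\mu$ are contractions, (13) gives $\sum_{i\le r}\varepsilon_i\le(1+o(1))\varepsilon$.

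By Lemma 3 b),
$$
\|\zeta_i\|^2\ge\|\mathcal K_\mu^\ell\zeta_i\|^2=\|\Delta^\ell\varphi_i\|^2\ge(1-o(1))\frac{\kappa_\ell}{2|\beta|}\sigma_i^2\varepsilon_i^{1-2\ell}.
$$
We sum over $i\le r$ and use Hölder's inequality in the form
$$
\Big(\sum_i\sigma_i^{1/\ell}\Big)^{2\ell}\le\Big(\sum_i\sigma_i^2\varepsilon_i^{1-2\ell}\Big)\Big(\sum_i\varepsilon_i\Big)^{2\ell-1}.
$$
This completes the proof. ∎

**Theorem 3.** *Let (A) hold, let the system be well-posed with order $k$, and fix $x_0$.*

*a) If $k=0$, then $\sup_{v\in\mathcal C_\varepsilon}|W_+(Ex_0,v)-W_+(Ex_0,w)|=O(\varepsilon^{1/2})$ as $\varepsilon\to0$.*

*b) If $1\le k<\infty$ and $\sigma_i$ are the singular values of $F_k$, then*
$$
\lim_{\varepsilon\to0}\ \varepsilon^{2k-1}\sup_{v\in\mathcal C_\varepsilon}W_+(Ex_0,v)=-\frac{(2k-1)^{2k-1}}{2|\beta|}\Big(\frac1{2k}\sin\frac\pi{2k}\,\sum_i\sigma_i^{1/k}\Big)^{2k}<0 . \tag{15}
$$

*c) If $k=\infty$, there is $\varepsilon>0$ such that $W_+(Ex_0,v)=-\infty$ for all $v\in\mathcal C_\varepsilon$.*

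*Proof.* For $v\in\mathcal C_\varepsilon$ and $e:=v-w$, we have $\|e\|_\gamma=O(\varepsilon^{1/2})$ for each $\gamma<0$. So a) follows from Theorem 2 b).

Since $\Gamma^{\mathsf T}(\Delta)w=0$, the noise $v$ is feasible if and only if $e$ is, with the same $\eta$. If $k=\infty$, feasibility and (12) give $f^{\mathsf T}(\Delta)e=0$. For small $\varepsilon$ this contradicts Lemma 4, which proves c).

Let $1\le k<\infty$, and let $v\in\mathcal C_\varepsilon$ be feasible. The quantities $J(z^0)$, $\|y^0\|$ and $\|F_{\rm s}^{\mathsf T}(\Delta)e\|$ are bounded uniformly for $\varepsilon\le1$. With $\zeta:=F_{\rm p}^{\mathsf T}(\Delta)e$, formula (9) becomes
$$
W_+(Ex_0,v)=-\big(\|\zeta\|+O(1)\big)^2+O(1). \tag{16}
$$
Infeasible noises have value $-\infty$. Hence Lemma 4 shows that the upper limit in (15) is at most the stated constant.

For the reverse inequality, choose orthonormal noise coordinates in which $F_kF_k^{\mathsf T}=\operatorname{diag}(\sigma_1^2,\dots,\sigma_{n_w}^2)$, padding with zeros if necessary. Fix $\theta_i>0$ with $\sum_i\theta_i=1$, and put
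$$
\tau_i:=\frac{\theta_i\varepsilon}{\int_0^\infty g_k^2},\qquad e_i(t):=-\int_0^tg_k\Big(\frac{t-t'}{\tau_i}\Big)\,\mathrm dw_i(t'),\qquad v:=w+e .
$$
If $a$ is a linear combination of decaying exponentials, the process $I[a](t):=\int_0^ta(t-t')\,\mathrm dw_i(t')$ satisfies
$$
I[a]=a(0)w_i+\int_0^\cdot I[a']\,\mathrm d\tau,\qquad \|I[a]\|^2=\frac1{2|\beta|}\int_0^\infty \mathrm e^{2\beta t}a(t)^2\,\mathrm dt .
$$
Since $g_k(0)=1$, the paths of $v$ are continuously differentiable. Also $\mathbb Ee_i(t)^2\le\theta_i\varepsilon$, so $v\in\mathcal C_\varepsilon$.

By Lemma 2 a), $DI[a]=I[a']$. Hence $v$ is feasible, and
$$
\|D^je_i\|^2=\frac{\tau_i^{1-2j}}{2|\beta|}\Big(\int_0^\infty|g_k^{(j)}|^2+o(1)\Big).
$$
It follows that $\|\zeta-(-1)^kF_k^{\mathsf T}D^ke\|=O(\varepsilon^{3/2-k})$. The equality case of Lemma 3 a) now gives
$$
\varepsilon^{2k-1}\|\zeta\|^2\to\frac{\kappa_k}{2|\beta|}\sum_i\sigma_i^2\theta_i^{1-2k}.
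$$
Insert this into (16), and then let $\theta_i\to\sigma_i^{1/k}/\sum_j\sigma_j^{1/k}$. ∎

**Remark 2.** Let the system be well-posed.

a) The function $\psi$ determines $k$ and, for $1\le k<\infty$, the numbers $\sigma_i$. Indeed, the vectors admitted in (6) are $z=z^c+\Xi(\imath\omega)a$ with $a\in\mathbb C^m$ and
$$
z^c=(x^c,u^c):=Z\big((\imath\omega I-A_1-\beta I)^{-1}N_1c,\ 0\big).
$$
For these vectors, (4) gives $z^*Mz=|y|^2+2\operatorname{Re}c^*N^{\mathsf T}PEx$, where $y=Kx+Lu$. If $k=\infty$, it follows that $\psi(\omega,c)=-\infty$ for some $c$ and all large $\omega$.

If $k<\infty$, put $y^c:=[K,\ L]z^c$. Then
$$
N^{\mathsf T}PE(x-x^c)=\frac{F(\imath\omega)(y-y^c)}{\imath\omega+\beta},\qquad y^c=O(\omega^{-1}),\qquad Ex^c=\frac{Nc}{\imath\omega}+O(\omega^{-2}).
$$
For large $\omega$ the vector $y$ ranges over $\mathbb C^q$. Minimizing over it, we find
$$
\psi(\omega,c)=-\frac{|F(\imath\omega)^*c|^2}{\omega^2+\beta^2}+O(\omega^{k-2}).
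$$
Thus $\psi(\omega,c)=O(\omega^{-2})$ if $k=0$, and $\omega^{2-2k}\psi(\omega,c)\to-|F_k^{\mathsf T}c|^2$ if $k\ge1$.

b) If $M$ is positive semidefinite on $\mathcal V^{\rm sys}$, then $W_+\ge0$, and Theorem 3 forces $k=0$.

c) For $E=I$ we have $H(\infty)=L$, $\Gamma(\infty)=N^{\mathsf T}PB$, $R=L^{\mathsf T}L$ and $PB+S=K^{\mathsf T}L$. Hence $R>0$ implies $k=0$. On the other hand, if $Ra=0$ and $N^{\mathsf T}Sa\ne0$ for some $a$, then $k\ge1$.

### 4.3. Systems that need not be well-posed

Now let $N$ be arbitrary. A noise is called *smooth* if it has $C^\infty$ paths and its derivatives of all orders $j\ge0$ vanish at $t=0$ and lie in a common space $\mathcal H_\gamma$ with $\gamma\in(\beta,0)$. A *smooth approximation* is a sequence of smooth noises $v_j$ with $\sup_t\mathbb E|v_j(t)-w(t)|^2\to0$. Causal mollifications of $w$ are an example.

**Theorem 4.** *Let (A) hold, let $N$ be arbitrary, and fix $x_0$. Then (1) has solutions for every smooth noise, and the following statements are equivalent:*

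*a) There is $W_*\in\mathbb R$ with $W_+(Ex_0,v_j)\to W_*$ for every smooth approximation $(v_j)$.*

*b) For every $c\in\mathbb C^{n_w}$, we have $|\psi(\omega,c)|=O(\omega^{-2})$ as $\omega\to\infty$.*

*Proof.* Write $Ex_0=V\xi$, and put $z^\xi(t):=Z(\mathrm e^{A_1t}\xi,0)$ and $y^\xi:=[K,\ L]z^\xi$. By Lemma 1, the solutions for a smooth noise are
$$
z=X(\partial)v+z^\xi+\Xi(\partial)u_1,\qquad u_1\in\mathcal H .
$$
We apply (10) with $N=0$ to the sum of the last two terms. This gives
$$
\begin{aligned}
J(z)={}&\mathbb E[(Ex_0)^{\mathsf T}PEx_0]+\langle MX(\partial)v,\,X(\partial)v+2z^\xi\rangle\\
&+\|y^\xi+H(\partial)u_1\|^2+2\langle MX(\partial)v,\Xi(\partial)u_1\rangle .
\end{aligned} \tag{17}
$$
Likewise, the vectors admitted in (6) are $X(\imath\omega)c/(\imath\omega-\beta)+\Xi(\imath\omega)a$ with $a\in\mathbb C^m$. Equation (4) gives $\Xi^\sim M\Xi=H^\sim H$.

*Case 1: $\ker H\not\subseteq\ker X^\sim M\Xi$ over $\mathbb R(s)$.* Choose a proper stable column $a$ with $Ha=0$ and $\rho:=(\Xi a)^\sim MX\ne0$. If $\rho c\neq0$, then $\psi(\omega,c)=-\infty$ for all large $\omega$. So b) fails.

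There are deterministic $\varphi,\chi\in C_c^\infty(0,\infty)$ with $\langle MX(\partial)\varphi,(\Xi a)(\partial)\chi\rangle\ne0$. Indeed, by Plancherel's theorem this is a translation invariant pairing of $\mathrm e^{\beta t}\varphi$ and $\mathrm e^{\beta t}\chi$, with the nonzero Fourier multiplier $\rho(\imath\omega)$.

Take multiples of $u_1=a(\partial)\chi$ in (17). We see that $W_+(Ex_0,v)=-\infty$ whenever $\langle MX(\partial)v,(\Xi a)(\partial)\chi\rangle\ne0$. For each $j$, this happens for at least one of $v_j$ and $v_j+\varphi/j$. So a) fails as well.

*Case 2: $\ker H\subseteq\ker X^\sim M\Xi$.* Put
$$
Y:=(H^+)^\sim\Xi^\sim MX,\qquad \Sigma:=X^\sim MX-Y^\sim Y .
$$
Then $\Xi^\sim MX=H^\sim Y$. Completing the square gives $\psi(\omega,c)=c^*\Sigma(\imath\omega)c/(\omega^2+\beta^2)$ for large $\omega$. Hence b) holds if and only if $\Sigma$ is proper.

We need operators for symbols with poles in both half-planes. Let $\Lambda$ be a rational matrix such that $d\Lambda$ has no pole with $\operatorname{Re}s<0$. Both $X$ and $Y$ have this property. Then $\widehat\Lambda(s):=d(-s)\Lambda(-s)$ is semistable. If $v$ is smooth, so is $(1/d)(\partial)v$, after moving $\gamma$ closer to $\beta$ if necessary. We can therefore define
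$$
\mathcal T_\Lambda v:=\widehat\Lambda(\Delta)\,(1/d)(\partial)\,v .
$$
On smooth processes, $\Delta=-\partial$ by Lemma 2 a). This gives three rules.

(i) If $d\Lambda$ is polynomial, then $\mathcal T_\Lambda v=\Lambda(\partial)v$.

(ii) If $b$ is stable, then $b^{\mathsf T}(\Delta)\mathcal T_\Lambda v=\mathcal T_{b^\sim\Lambda}v$ by multiplicativity. Hence $\langle b(\partial)v,\mathcal T_\Lambda v\rangle=\langle v,\mathcal T_{b^\sim\Lambda}v\rangle$.

(iii) If $\Lambda$ is proper, then $\|\mathcal T_\Lambda v\|\le C_\gamma\|v\|_\gamma$ for each $\gamma\in(\beta,0)$. To see this, write $\Lambda(s)=\Lambda_1(s)+\Lambda_2(-s)$ with $\Lambda_1$ proper and stable and $\Lambda_2$ proper and semistable. Then $\mathcal T_\Lambda v=\Lambda_1(\partial)v+\Lambda_2(\Delta)v$.

By (i) and (ii), the last term of (17) equals $2\langle\mathcal T_Yv,H(\partial)u_1\rangle$. Lemma 2 b) then gives
$$
\begin{aligned}
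W_+(Ex_0,v)={}&\mathbb E[(Ex_0)^{\mathsf T}PEx_0]+2\langle MX(\partial)v,z^\xi\rangle-2\langle\mathcal T_Yv,y^\xi\rangle\\
&+\langle v,\mathcal T_{X^\sim MX}v\rangle-\|\mathcal T_Yv\|^2 .
\end{aligned}
$$
Fix $\gamma\in(\beta,0)$. The processes $z^\xi$ and $y^\xi$ lie in the domain of every power of $\Delta$. We may thus move the polynomial parts of $X$ and $Y$ onto them. By (iii), the terms linear in $v$ are then bounded with respect to $\|\cdot\|_\gamma$.

For the quadratic terms, (ii) gives
$$
\|\mathcal T_Yv\|^2=\langle v,\mathcal T_{Y_{\rm p}^\sim Y_{\rm p}+2Y_{\rm p}^\sim Y_{\rm s}}v\rangle+\|\mathcal T_{Y_{\rm s}}v\|^2 .
$$
Also, $\langle v,p(\partial)v\rangle=\langle v,p^\sim(\partial)v\rangle$ for square polynomial matrices $p$. Using (iii) on all strictly proper parts, we conclude that
$$
W_+(Ex_0,v)=\mathcal B(v)+\mathcal E(v),\qquad \mathcal B(v):=\langle v,\Sigma_{\rm p}(\partial)v\rangle .
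$$
Here $\mathcal E$ is the sum of a constant, a linear form and a quadratic form, all bounded with respect to $\|\cdot\|_\gamma$. Smooth approximations converge to $w$ in $\mathcal H_\gamma$, so $\mathcal E$ has the same finite limit along all of them. If $\Sigma$ is proper, the same is true of $\mathcal B$, and a) follows.

Suppose instead that $\Sigma_{\rm p}$ has degree $\ell\ge1$. Since $\Sigma_{\rm p}(\imath\omega)$ is Hermitian, there is $c$ with $c^*\Sigma_{\rm p}(\imath\omega)c\sim\alpha\omega^\ell$ and $\alpha\ne0$. For a real nonzero $\chi\in C_c^\infty(0,1)$, put
$$
\varphi_j(t):=j^{-1/4}\mathrm e^{-\beta t}\chi(t)\operatorname{Re}(c\,\mathrm e^{\imath jt}).
$$
Then $\varphi_j\to0$ uniformly, while the Riemann–Lebesgue lemma gives
$$
\mathcal B(\varphi_j)=j^{\ell-1/2}\Big(\frac\alpha2\int\chi^2+o(1)\Big).
$$
Let $(v_j)$ be a smooth approximation. Then so are $(v_j\pm\varphi_j)$. If a) held, the left side of
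$$
\mathcal B(v_j+\varphi_j)+\mathcal B(v_j-\varphi_j)-2\mathcal B(v_j)=2\mathcal B(\varphi_j)
$$
would be bounded. The right side is unbounded, so a) fails. ∎

**Example 3.** Call the state of Example 1 $x_1$. Add the equation $0=-x_2\,\mathrm dt+\mathrm dv$ and the running cost $\theta x_2^2$. Assumption (A) still holds, but there is no solution for $v=w$. With $\theta_*:=1/(4(1-\beta))$ we find, for smooth $v$,
$$
\psi(\omega,c)=(\theta-\theta_*)|c|^2,\qquad W_+(Ex_0,v)=-\tfrac12\mathbb Ex_1(0)^2+(\theta-\theta_*)\|\dot v\|^2 .
$$
For $\theta=\theta_*$ the white noise limit exists, because the divergent cost of $x_2$ cancels the divergent gain of the controller. Together with Example 1, this shows that well-posedness is neither necessary nor sufficient for statement a) of Theorem 4.

## 5. Conclusions and Outlook

Under Assumption (A), we have determined when the discounted optimal cost of a descriptor system has a white noise limit. For well-posed systems, formula (3) is such a limit exactly when the order is zero. At every positive order, an arbitrarily short preview makes the problem infeasible, and the optimal costs tend to $-\infty$ uniformly over $\mathcal C_\varepsilon$ as $\varepsilon\to0$.

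For a fixed input $u_1$ in Lemma 1 a), the cost depends continuously on the noise. An input designed for white noise therefore keeps its performance. What fails at positive order is the role of (3) as a lower bound on what any controller can achieve.

We have assumed that the controller observes the full past of the noise and that its input is unconstrained. Measurement noise or a small input penalty introduces a second scale, and the joint limit remains open. For systems that are not well-posed, it also remains open to find sharp divergence rates when the condition of Theorem 4 fails.
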